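# How Many Moment Conditions Does Robustness Require? Exact Thresholds for Power Moment Models

Claude

*Autonomous unpublished manuscript*

**Abstract:** Robust Z-estimators for moment condition models truncate an estimating function and recentre it under the true distribution or a reference distribution. We ask when one functional can instead be Fisher-consistent and robust at every distribution of the model. We answer this for nondegenerate models that prescribe the first $l$ moments of a real observation as smooth functions of a $d$-dimensional parameter, which ranges over a compact set and is regularly identified by the first $d$ moments. A measurable Fisher-consistent functional with everywhere finite sensitivity to contamination on $s$ points exists if and only if $l\ge d+2s$. If the points are replaced by intervals of any fixed positive length, the exact condition becomes $l\ge 2^{s-1}\max\{2d,d+2\}$. Below these thresholds, we find the exact order of the minimax bias under a moment bound. For general smooth moment functions and $s>l-d$, we show that, at a generic distribution, no measurable Fisher-consistent functional is less sensitive than the best linear combination of the moment conditions.

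**Keywords:** moment condition models; robustness; influence function; lower bounds

## 1. Introduction

Let $\Theta\subset\mathbb R^d$ and let $g:\mathbb R^m\times\Theta\to\mathbb R^l$, with $l\ge d$. The associated moment condition model $\mathcal M^1$ consists of the probability measures $P$ for which

$$\int g(x,\theta)\,dP(x)=0 \tag{1}$$

has a unique solution $\theta=\theta(P)$. The number of overidentifying restrictions is $r:=l-d$.

The standard estimators are the generalized method of moments (GMM) [1], empirical likelihood and its generalizations [2,3], and the minimum empirical divergence estimators [4]. Their influence functions are linear in $g$, and hence typically unbounded [5,6].

The robust methods of [6–8] apply the Huber function to $g$ and restore consistency through a shift vector. Toma [9] applied this device to the dual form of a divergence and proposed Fisher-consistent, asymptotically normal Z-estimators with bounded influence functions. The shift vector and the scale matrix in [9] are defined by integrals with respect to the unknown distribution $P_0$. The resulting functional is therefore tied to one member of the model.

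Other approaches need no such calibration, but give different guarantees. Shrinking Hellinger neighbourhoods are treated in [10], convex sets of local misspecifications in [11], and a vanishing fraction of outliers in [12]. For a fixed fraction $\varepsilon$ of arbitrary outliers, the estimator of [13] has an error of order $\sqrt\varepsilon$ under regularity conditions.

Here we study how far the robustness sought in [9] can be achieved by a single functional that is Fisher-consistent on all of $\mathcal M^1$. We let the contamination occupy $s$ clusters of diameter $w\ge0$, placed anywhere. The influence function corresponds to $s=1$ and $w=0$.

For general smooth $g$ and $s>l-d$, we prove that no measurable Fisher-consistent functional improves on GMM at a generic distribution (Proposition 1). For fewer clusters, nonlinear functionals can do much better. We determine exactly when this happens in the models $\int x^j dP=\mu_j(\theta)$, $j=1,\dots,l$, under the regularity conditions of Assumption 2. Finite sensitivity throughout the model is attainable by a measurable Fisher-consistent functional if and only if

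$$l\ \ge\ l^*:=\begin{cases}d+2s,& w=0,\\[2pt] 2^{s-1}\max\{2d,\ d+2\},& w>0\end{cases} \tag{2}$$

(Propositions 2 and 4). Thus, for a scalar parameter and $s=1,2,3,4$, point masses require $3,5,7,9$ moments, whereas arbitrarily narrow clusters require $3,6,12,24$. For $l<l^*$, we compute the exponent of the minimax bias under a moment bound (Proposition 5).

Several of our tools are classical. The count of two equations per unknown atom, and the use of annihilating polynomials, come from Prony's method and from the decoding of Reed–Solomon codes. See [14] for Prony systems, including nearly colliding nodes. Subtracting a parametric component so that the remainder satisfies moment constraints is the idea of Al Mohamad and Boumahdaf [15], whose work is the closest to our construction. They estimate a fixed identifiable mixture, whereas we bound the bias uniformly in the positions of the outliers and do not need to identify them. Our lower bounds use pairs of distributions with a common contamination, as in [16–18], and our estimators use the extension formula of McShane [19]. To our knowledge, the thresholds (2) for robust estimation and the exponents below them are new.

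Section 2 defines the sensitivity and gives the general lower bound. Section 3 contains the estimators, the thresholds and the minimax rates. All proofs are in Appendix A.

## 2. Sensitivity of Fisher-Consistent Functionals

### 2.1. Clustered Contamination

We write $Qh:=\int h\,dQ$ and $Qg(\theta):=\int g(x,\theta)\,dQ(x)$. The symbol $\|\cdot\|$ denotes the maximum norm for vectors and matrices, and the total mass for nonnegative measures.

Fix an integer $s\ge1$ and a number $w\ge0$. Let $\mathcal A_{s,w}$ be the family of unions of at most $s$ closed balls of diameter $w$. Let $\mathcal N_{s,w}$ be the set of finite nonnegative measures carried by some member of $\mathcal A_{s,w}$, and let $\mathcal H_{s,w}$ consist of the probability measures among them. Put $P_{\varepsilon,H}:=(1-\varepsilon)P+\varepsilon H$.

A functional $T$ is *Fisher-consistent* if $T(P)=\theta(P)$ for every $P\in\mathcal M^1$. Its *sensitivity* at $P$ is

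$$\gamma_{s,w}(T,P):=\sup_{A\in\mathcal A_{s,w}}\ \limsup_{\varepsilon\downarrow0}\ \sup_{H(A)=1}\frac{\|T(P_{\varepsilon,H})-\theta(P)\|}{\varepsilon}. \tag{3}$$

The sensitivity of a coordinate $T_k$ is defined in the same way. When the influence function exists, $\gamma_{1,0}(T,P)=\sup_x\|\mathrm{IF}(x;T,P)\|$. Finiteness of $\gamma_{1,0}$ is then the B-robustness of [9,20].

We call $T$ *measurable* if it is Borel for the total variation distance. Its coordinates may take infinite values.

**Remark 1.** Lower bounds for measurable functionals apply to every sequence of estimators that is consistent on $\mathcal M^1$. Indeed, let $T_k(Q)$ be the upper limit, as $n\to\infty$, of the lower median of the $k$-th coordinate of the estimator under $Q^n$. This functional is measurable and Fisher-consistent. It equals the limit in probability of the estimators wherever that limit exists.

### 2.2. A Lower Bound for General Moment Functions

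Write $G(P):=\int\frac{\partial}{\partial\theta}g(x,\theta(P))\,dP(x)$.

**Assumption 1.**

(a) $\Theta$ is compact. The functions $g$ and $\partial g/\partial\theta$ are jointly continuous for $x\in\mathbb R^m$ and $\theta$ in a neighbourhood of $\Theta$.

(b) $P_*\in\mathcal M^1$, the point $\theta_*:=\theta(P_*)$ is interior to $\Theta$, and $F:=1+\sup_{\theta\in\Theta}(\|g\|+\|\partial g/\partial\theta\|)$ is $P_*$-integrable.

(c) $G(P_*)$ has rank $d$, and the components of $g(\cdot,\theta_*)$ are linearly independent in $L^1(P_*)$.

A functional can be tailored to one distribution, so we state our bounds at generic distributions near $P_*$. To define these, fix a sequence of probability measures $(\kappa_i)$. If $w=0$, take the Dirac measures at the rational points. If $w>0$, take one smooth density supported in each ball with rational centre and rational diameter in $(0,w]$. For a sequence $a=(a_i)$, put

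$$\pi_a:=P_*+\sum_i a_i\kappa_i,\qquad \|a\|_F:=\sum_i|a_i|\,\kappa_iF,$$

$$\mathcal S:=\{a\ge0:\ \|a\|_F<\rho_0,\ \ \pi_ag(\theta)=0\text{ for some }\theta\in\Theta\}. \tag{4}$$

The map $\theta\mapsto\pi_ag(\theta)$ and its derivative are uniformly within $\rho_0$ of those for $a=0$. For small $\rho_0$, its zeros therefore lie in a small ball around $\theta_*$, on which it is injective with a derivative of rank $d$. We fix such a $\rho_0$, small enough for the linear independence in (c) to persist on this ball.

Then $P_a:=\pi_a/\|\pi_a\|$ belongs to $\mathcal M^1$ for every $a\in\mathcal S$, and $\theta(P_a)$ is continuous in $a$. The set $\mathcal S$ is a Polish space, being relatively open in a closed subset of a separable Banach space.

A property holds *for generic $P$ near $P_*$* if it holds at $P_a$ for all $a$ in a dense $G_\delta$ subset of $\mathcal S$. Such distributions exist arbitrarily close to $P_*$ in total variation. They have densities if $w>0$ and $P_*$ has a density.

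**Proposition 1.** *Suppose that Assumption 1 holds and $s>l-d$. Let $T$ be measurable and Fisher-consistent. Then, for generic $P$ near $P_*$ and every $k\le d$,*

$$\gamma_{s,w}(T_k,P)\ \ge\ \beta_k(P):=\inf\Big\{\sup_x|b^\top g(x,\theta(P))|:\ b^\top G(P)=-e_k^\top\Big\}, \tag{5}$$

*where $e_k$ is the $k$-th coordinate vector.*

The right-hand side is the smallest sensitivity obtainable by solving $d$ linear combinations of the equations (1). It is infinite if no nontrivial linear combination of the $g_j$ is bounded.

**Remark 2.** Suppose that $T(P_{\varepsilon,H})=\theta(P)+\varepsilon\int\mathrm{IF}\,dH+o(\varepsilon)$, uniformly over the $H$ carried by any fixed finite set. This is the case for smooth Z-functionals with a nonsingular Jacobian. Then $\gamma_{s,0}=\gamma_{1,0}$ for all $s$, so (5) bounds the influence function itself. Hence, when $\beta_k\equiv\infty$, no choice of truncation makes such a functional both Fisher-consistent and B-robust on the whole model. This agrees with the known form of gradients in moment models [21]. Proposition 1 requires no differentiability or continuity of $T$.

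**Remark 3.** The condition $s>l-d$ cannot be weakened in general. Let $d=1$, $l\ge2$ and $g_j=f_j-\theta$, where the $f_j$ are continuous, nonnegative and unbounded, with supports at mutual distances greater than $w$. Then $\beta_1=\infty$. However, $l-1$ clusters miss at least one support. Thus $T(Q):=\min_jQf_j$ satisfies $T(P_{\varepsilon,H})=(1-\varepsilon)\theta(P)$ for all $H\in\mathcal H_{l-1,w}$.

## 3. Robust Estimators for Power Moment Models

### 3.1. Definitions of the Estimators

From now on, $m=1$ and $f(x):=(x,x^2,\dots,x^l)^\top$.

**Assumption 2.**

(a) $g(x,\theta)=f(x)-\mu(\theta)$, where $\Theta$ is compact and $\mu$ is $C^1$ on a neighbourhood of $\Theta$.

(b) For some $L\ge1$ and all $\theta,\theta'\in\Theta$,
$$L^{-1}\|\theta-\theta'\|\le\max_{j\le d}|\mu_j(\theta)-\mu_j(\theta')|\le\|\mu(\theta)-\mu(\theta')\|\le L\|\theta-\theta'\|.$$

(c) $P_*\in\mathcal M^1$ has infinite support, and $\theta_*:=\theta(P_*)$ is interior to $\Theta$.

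Assumption 2 implies Assumption 1, with $G(P)=-\frac{\partial\mu}{\partial\theta}(\theta(P))$ and $\beta_k\equiv\infty$. On compact parameter sets, it covers nondegenerate location and location-scale models with known standardized moments. It also covers the model of Qin and Lawless [2], in which the second moment is a known smooth function of the mean.

We replace the quadratic GMM criterion by

$$D(z):=\inf_{\nu\in\mathcal N_{s,w}}\big\{\|\nu\|+\|z-\nu f\|\big\},\qquad z\in\mathbb R^l. \tag{6}$$

A violation of the moment conditions that can be explained by $s$ clusters thus costs no more than their mass, however distant they are. The function $D$ is positively homogeneous and $1$-Lipschitz. For a constant $\Lambda>0$ and any $Q$ with a finite $l$-th moment, define

$$T^\circ_k(Q):=\min_{\theta\in\Theta}\big\{\theta_k+\Lambda D(Qg(\theta))\big\},\qquad k=1,\dots,d. \tag{7}$$

This is a Lipschitz function of the first $l$ moments of $Q$, so it is measurable. It involves no reference distribution. The corresponding estimator is $T^\circ(P_n)$, where $P_n$ is the empirical measure.

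To retain efficiency, we use a pretest of the classical Hodges type. Let $\hat\theta_\varphi$ be a minimum empirical divergence estimator, and let $\eta_n\to0$ with $\sqrt n\,\eta_n\to\infty$. Put

$$\hat\theta_n:=\begin{cases}\hat\theta_\varphi&\text{if it exists and }\|\hat\theta_\varphi-T^\circ(P_n)\|\le\eta_n,\\ T^\circ(P_n)&\text{otherwise.}\end{cases} \tag{8}$$

### 3.2. Robustness and Asymptotic Properties

**Proposition 2.** *Suppose that Assumption 2 holds and $l\ge l^*$. There is a constant $\Lambda_0$, depending only on $d,l,s,w,L$, such that the following statements hold for $\Lambda\ge\Lambda_0$.*

*(a) For every probability measure $P$ with a finite $l$-th moment, and all $\theta\in\Theta$, $\varepsilon\in[0,1]$ and $H\in\mathcal H_{s,w}$,*

$$\|T^\circ(P_{\varepsilon,H})-\theta\|\le\Lambda\big\{(1+\|\mu(\theta)\|)\,\varepsilon+\|Pg(\theta)\|\big\}. \tag{9}$$

*In particular, $T^\circ$ is Fisher-consistent and $\sup_{P\in\mathcal M^1}\gamma_{s,w}(T^\circ,P)<\infty$.*

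*(b) If $P\in\mathcal M^1$ and $\theta=\theta(P)$ is interior to $\Theta$, the influence function exists and equals*

$$\mathrm{IF}(x;T_k^\circ,P)=\min_{u\in\mathbb R^d}\big\{u_k+\Lambda D\big(g(x,\theta)+G(P)u\big)\big\}. \tag{10}$$

*Its absolute value is at most $\Lambda(1+\|\mu(\theta)\|)$.*

**Proposition 3.** *Under the conditions of Proposition 2, let $P_0\in\mathcal M^1$ have a finite moment of order $2l$, and put $\theta_0:=\theta(P_0)$.*

*(a) Suppose that the sample is i.i.d. from $P_0$ and that $\sqrt n(\hat\theta_\varphi-\theta_0)=O_P(1)$. Then $\hat\theta_n=\hat\theta_\varphi$ with probability tending to one. Thus $\hat\theta_n$ is asymptotically normal and efficient whenever $\hat\theta_\varphi$ is.*

*(b) Suppose that the sample consists of $n-n_o$ i.i.d. observations from $P_0$ and $n_o\le n/2$ arbitrary points lying in $s$ intervals of length $w$. Then, uniformly in these points,*

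$$\|\hat\theta_n-\theta_0\|\le\Lambda(1+\|\mu(\theta_0)\|)\frac{n_o}{n}+\eta_n+O_P(n^{-1/2}).$$

*For $T^\circ(P_n)$, the same bound holds without $\eta_n$.*

**Remark 4.** A closed formula shows how the overidentifying restrictions can cancel an outlier. Consider the distributions with mean $\theta$, variance $1$ and third central moment $0$, so that $l=d+2=3$. Let $M$, $1+V$ and $S$ be the mean, variance and third central moment of $Q$. Put

$$T(Q):=M-\frac{V^2S}{V^2+S^2},\qquad 0/0:=0.$$

This functional is Fisher-consistent. Under contamination at $x=\theta+z$, we have $(M-\theta,V,S)=\varepsilon(z,\,z^2-1,\,z^3-3z)+O(\varepsilon^2)$. By homogeneity, at every $P$ in the model,

$$\mathrm{IF}(x;T,P)=\frac{4z}{(z^2-1)^2+z^2(z^2-3)^2},$$

which is bounded and redescending. We do not claim the uniform bound (9) for this simpler functional.

### 3.3. Lower Bounds and Minimax Bias

**Proposition 4.** *Suppose that Assumption 2 holds and $l<l^*$. Then every measurable Fisher-consistent functional satisfies $\gamma_{s,w}(T,P)=\infty$ for generic $P$ near $P_*$.*

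Propositions 2 and 4 prove that the thresholds (2) are exact. In particular, a measurable Fisher-consistent functional can be B-robust at all distributions with an interior parameter if and only if $l\ge d+2$. This is impossible in the Qin–Lawless model, where $l=2$ and $d=1$.

To describe the bias below the threshold, call a tuple $\mathbf n=(n_1,\dots,n_N)$ of positive integers a *pattern* if

$$\sum_i n_i=l-d+1,\qquad\sum_i\min\{n_i,2\}\le2s. \tag{11}$$

When $w=0$, we also require that all $n_i=1$. For $t\in[0,1]^N$, define

$$\omega_i(\mathbf n,t):=(d+1-n_i)\,t_i+\sum_jn_j(t_i-t_j)_+,\qquad \alpha:=\max_{\mathbf n,\,t}\ \min_i\ \omega_i(\mathbf n,t). \tag{12}$$

If there is no pattern, put $\alpha:=0$. Lemma A2 shows that $0\le\alpha\le d$, and that $\alpha>0$ exactly when $l<l^*$.

**Proposition 5.** *Suppose that Assumption 2 holds and $l<l^*$. Let $q\ge l$, $q>d$ and $P_*|x|^q<K<\infty$. Then, as $\varepsilon\downarrow0$,*

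$$\inf_T\ \sup_{P\in\mathcal M^1,\ P|x|^q\le K}\ \ \sup_{\varepsilon'\le\varepsilon,\ H\in\mathcal H_{s,w}}\|T(P_{\varepsilon',H})-\theta(P)\|\ \asymp\ \varepsilon^{1-\alpha/q}, \tag{13}$$

*where the infimum is over all functionals. The upper bound is attained by one functional that does not depend on $\varepsilon$.*

If $l<d+2s$, the pattern $(1,\dots,1)$ gives $\alpha=d$. The rate is then the familiar one for estimating the mean of $X^d$ under arbitrary contamination (see, e.g., [22]), and the additional restrictions do not improve it.

Intermediate exponents occur for $w>0$. For $s=1$ and $d+2\le l\le2d$, the only pattern has one entry, and $\alpha=2d-l$. For $d=1$, $s=2$ and $l=5$, the maximum is $\alpha=1/3$, reached at $\mathbf n=(1,1,3)$ and $t=(\frac13,\frac13,1)$.

**Remark 5.** The exponential threshold has the following informal explanation. Two competing explanations of the same data are compared by means of a polynomial that behaves like $x^d$ near the origin. It must be bounded above on the clusters of one explanation and bounded below on those of the other. An isolated cluster costs at most one root. On a distant interval shared by both explanations, a polynomial of degree $d'$ needs $d'$ further roots to stay bounded. Each such interval, placed far beyond the previous ones, doubles the degree.

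## 4. Conclusions

When the moment functions have no bounded linear combination, smooth Z-estimators cannot be both Fisher-consistent and B-robust throughout the model. In regular power moment models, a nonlinear use of the overidentifying restrictions achieves both properties without calibration, precisely when there are at least two such restrictions. Protection against $s$ point masses requires $2s$ restrictions, while protection against $s$ clusters of positive width requires exponentially many. No fixed number of power moments protects against all finitely supported contaminations.

We have not optimized the constants or studied the computation of the criterion (6). The exact thresholds for multivariate observations and for other moment functions remain open.

## Abbreviations

| | |
|---|---|
| GMM | generalized method of moments |
| IF | influence function |
| i.i.d. | independent and identically distributed |

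## Appendix A

Call a finite index set $I$ *admissible* if the supports of the $\kappa_i$, $i\in I$, lie in one member of $\mathcal A_{s,w}$.

**Lemma A1.** *Under Assumption 1, let $T$ be measurable and Fisher-consistent. The following holds for generic $P$ near $P_*$, with $\theta=\theta(P)$ and $G=G(P)$. Let $I_+$ and $I_-$ be admissible, and put $I:=I_+\cup I_-$. Suppose that the columns of $G$ and the vectors $\kappa_ig(\theta)$, $i\in I$, span $\mathbb R^l$. Suppose also that*

$$Gu+\sum_{i\in I}h_i\,\kappa_ig(\theta)=0,\qquad h_i>0\text{ on }I\setminus I_-,\qquad h_i<0\text{ on }I\setminus I_+.$$

*Then $\gamma_{s,w}(T_k,P)\ge|u_k|/\sum_i|h_i|$ for every $k$, provided that $h\ne0$.*

**Proof.** *Step 1: the generic set.* Let $a\in\mathcal S$ and $\theta=\theta(P_a)$. The vectors $\kappa_ig(\theta)$ generate $\mathbb R^l$ as a convex cone. Otherwise, some $b\ne0$ would satisfy $b^\top\kappa_ig(\theta)\ge0$ for all $i$, and so $b^\top g(\cdot,\theta)\ge0$ everywhere. Since $\pi_ag(\theta)=0$ and $\pi_a\ge P_*$, this function would vanish $P_*$-almost surely, contrary to linear independence.

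Hence each $-\kappa_ig(\theta)$ is a finite nonnegative combination of the $\kappa_jg(\theta)$. Adding a small multiple of this relation to $a$ shows that the open set $\{a\in\mathcal S:a_i>0\}$ is dense.

Given $k$, admissible sets $I_\pm$, a rational $c>0$ and an integer $j\ge1$, let $E$ be the set of $a\in\mathcal S$ such that

$$\Big|T_k\Big(\frac{\pi_a+\nu}{\|\pi_a+\nu\|}\Big)-\theta_k(P_a)\Big|\le c\,\frac{\|\nu\|}{\|\pi_a\|} \tag{A1}$$

whenever $\|\nu\|\le1/j$ and $\nu$ is a nonnegative combination either of $(\kappa_i)_{i\in I_+}$ or of $(\kappa_i)_{i\in I_-}$.

The complement of $E$ is a projection of a Borel set, so it is analytic. Analytic subsets of Polish spaces have the Baire property ([23], Theorem 21.6). Thus $E$ differs from an open set by a meagre set. Remove from $\mathcal S$ these countably many meagre sets, and also the sets $\{a_i=0\}$. The remainder contains a dense $G_\delta$ set.

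Let $a^0$ belong to the remainder, let $P=P_{a^0}$, and let $I_\pm,u,h$ be as in the statement. There is nothing to prove if $\gamma_{s,w}(T_k,P)=\infty$. Otherwise, take a rational $c>\gamma_{s,w}(T_k,P)$. By (3), $a^0\in E$ for some $j$. Therefore $E$ is residual in a neighbourhood of $a^0$.

*Step 2: local coordinates.* Write $y=(\theta,(a_i)_{i\in I})$ and $z=(a_i)_{i\notin I}$, with values $y^0,z^0$ at $a^0$. By Assumption 1 and dominated convergence, the map $(y,z)\mapsto\pi_ag(\theta)$ is $C^1$ near $(y^0,z^0)$ for the norm $\|\cdot\|_F$. Its derivative in $y$ at this point is onto, and its kernel contains $\tau:=(u,\|\pi_{a^0}\|h)$.

By the implicit function theorem, the nearby zeros are given by $y=y^0+t+\chi(t,z)$, with $t$ in that kernel. Here $\chi$ is $C^1$, and both $\chi$ and $\partial\chi/\partial t$ vanish at $(0,z^0)$. Since $a_i^0>0$ for $i\in I$, the pairs $(t,z)$ with $z\ge0$ are homeomorphic coordinates on a neighbourhood of $a^0$ in $\mathcal S$.

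*Step 3: a common contamination.* For small $\eta>0$, consider the Baire space $\{\|t\|<\eta,\ \|z-z^0\|_F<\eta,\ z\ge0\}$. Each of the conditions $(t,z)\in E$ and $(t+\eta\tau,z)\in E$ holds on a residual subset. So both hold at some point. This gives $a,a'\in E$ with the same $z$, both tending to $a^0$, and with $y'-y=\eta\tau+o(\eta)$.

Put $\nu_\pm:=\sum_{i\in I}(a_i'-a_i)_\pm\,\kappa_i$. For small $\eta$, the sign conditions ensure that $\nu_\pm$ involves only indices in $I_\pm$. Since $\pi_a+\nu_+=\pi_{a'}+\nu_-$, two applications of (A1) give

$$\eta|u_k|+o(\eta)\le c\Big(\frac{\|\nu_+\|}{\|\pi_a\|}+\frac{\|\nu_-\|}{\|\pi_{a'}\|}\Big)=c\,\eta\sum_i|h_i|+o(\eta).$$

Let $\eta\downarrow0$, and then let $c\downarrow\gamma_{s,w}(T_k,P)$. $\square$

**Proof of Proposition 1.** Fix $P$ as in Lemma A1 and $0<\beta<\beta_k(P)$. Put $z_i:=\kappa_ig(\theta)$. The space $\mathcal V:=\{b:b^\top G\in\mathbb Re_k^\top\}$ has dimension $r+1$.

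No $b$ with $b^\top G=-e_k^\top$ satisfies $|b^\top z_i|\le\beta$ for all $i$, because this would imply $\sup_x|b^\top g(x,\theta)|\le\beta$. The $z_i$ span $\mathbb R^l$, so by compactness the same is true for a finite spanning family $(z_i)_{i\in I}$. By homogeneity,

$$|b^\top Ge_k|\le\beta^{-1}\max_{i\in I}|b^\top z_i|\qquad(b\in\mathcal V).$$

The Hahn–Banach theorem gives numbers $h_i$ such that

$$\sum_i|h_i|\le\beta^{-1},\qquad\sum_ih_i\,b^\top z_i=-b^\top Ge_k\quad(b\in\mathcal V). \tag{A2}$$

Suppose that the forms $b\mapsto b^\top z_i$ with $h_i\ne0$ are linearly dependent on $\mathcal V$. Move $h$ along a dependence relation, in a direction that does not increase $\sum|h_i|$, until a coefficient vanishes. Repeat this until the forms are independent, and then add indices with zero coefficients. We may thus assume that $I$ has $r+1$ elements and that its forms are a basis of the dual of $\mathcal V$.

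By (A2), $\sum h_iz_i$ is orthogonal to every $b$ with $b^\top G=0$. Hence it equals $-Gu$ for some $u$, and (A2) gives $u_k=1$. A vector orthogonal to the columns of $G$ and to all $z_i$, $i\in I$, belongs to $\mathcal V$ and must vanish. So the spanning condition of Lemma A1 holds.

Since $s\ge r+1$, the set $I$ is admissible. Lemma A1 with $I_+=I_-=I$ gives $\gamma_{s,w}(T_k,P)\ge\beta$. $\square$

**Lemma A2.** *We have $0\le\alpha\le d$. Moreover, $\alpha>0$ if and only if $l<l^*$.*

**Proof.** Taking $t=0$ shows that $\alpha\ge0$. At an index where $t_i$ is smallest, $\omega_i\le dt_i\le d$. If $w=0$, a pattern exists exactly when $l<d+2s$, and $t=(1,\dots,1)$ then gives $\alpha=d$.

Let $w>0$. Order the indices so that $t$ is nondecreasing, and put $d_i:=d+n_1+\dots+n_i$. Then

$$\omega_i=(d_{i-1}+1-n_i)\,t_i-\sum_{j<i}n_jt_j. \tag{A3}$$

If all $\omega_i$ are positive, then $n_i\le d_{i-1}$, that is, $d_i\le2d_{i-1}$. If $a$ entries of the pattern exceed $1$, at most $2(s-a)$ entries equal $1$. Therefore

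$$l+1=d_N\le2^a\big(d+2(s-a)\big).$$

The right-hand side increases on $a=0,\dots,s-1$. Its maximum over $a\le s$ is thus $\max\{2^{s-1}(d+2),\,2^sd\}=l^*$, and so $l<l^*$.

Conversely, let $l<l^*$. Take the sequence $d,2d,\dots,2^sd$ if $d\ge2$. If $d=1$, take $1,2$ followed by $3,6,\dots,3\cdot2^{s-1}$. Stop at the first term that is at least $l+1$, and lower that term to $l+1$. The increments form a pattern with $n_i\le d_{i-1}$. For $t_i:=(2l)^{i-N}$, Equation (A3) gives $\omega_i\ge t_i/2>0$. $\square$

**Lemma A3.** *Under Assumption 2, there is a constant $C_0$, depending only on $d,l,s,w,L$, with the following property. For all $\theta,\theta'\in\Theta$, $A_+,A_-\in\mathcal A_{s,w}$ and $R\ge2$, there is $c\in\mathbb R^l$ such that*

$$\sum_j|c_j|\le2,\qquad c^\top(\mu(\theta')-\mu(\theta))\ge\frac{\|\theta'-\theta\|}{2L}, \tag{A4}$$

$$\pm\,c^\top f(x)\le C_0R^\alpha(1+|x|/R)^l\qquad(x\in A_\pm). \tag{A5}$$

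**Proof.** Fix $\rho\ge1+2sw$ with $(1+1/\rho)^r-1\le1/(2L^2)$. Choose $k\le d$ and $\sigma=\pm1$ such that $\sigma(\mu_k(\theta')-\mu_k(\theta))\ge\|\theta'-\theta\|/L$. We construct

$$c^\top f(x)=p(x)=\sigma x^k\prod_i(1-x/\xi_i)^{n_i},\qquad|\xi_i|>\rho,\quad\sum_in_i\le r. \tag{A6}$$

For any such polynomial, the $\ell^1$ distance from $c$ to $\sigma e_k$ is at most $1/(2L^2)$. This gives (A4).

*Step 1: the roots.* The connected components of $A_+\cup A_-$ have length at most $2sw$. Those meeting $[-\rho,\rho]$ lie in $[-2\rho,2\rho]$, where any polynomial (A6) satisfies $|p|\le(2\rho)^d3^r$.

Denote the other components by $J_1,J_2,\dots$. Let $\xi_i$ be the point of $J_i$ nearest to $0$, and order the components so that $|\xi_i|$ is nondecreasing. On $J_i$, we have $|\xi_i|\le|x|\le2|\xi_i|$.

Call $J_i$ *mixed* if it meets both $A_+$ and $A_-$, and *pure* otherwise. The *favourable sign* on a pure component is negative if the component lies in $A_+$, and positive if it lies in $A_-$.

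Define $t_i\in(0,1]$ by $R^{t_i}=\min\{|\xi_i|,R\}$. Given $n_1,\dots,n_{i-1}$, put

$$\phi_i:=dt_i+\sum_{j<i}n_j(t_i-t_j),$$

and let $n_i^*$ be the least nonnegative integer with $\phi_i-n_i^*t_i\le\alpha$. Choose $n_i$ as follows.

- If $w=0$, take $n_i=\min\{n_i^*,1\}$.
- If $w>0$ and $J_i$ is mixed, take $n_i=n_i^*$.
- If $w>0$ and $J_i$ is pure, note that $\sigma x^k\prod_{j<i}(1-x/\xi_j)^{n_j}$ has constant sign on $J_i$. Take $n_i=0$ if this sign is favourable or $n_i^*=0$. Otherwise, take $n_i=1$.

*Step 2: the degree.* In every case, $n_i\le n_i^*$. Thus $\phi_i-(n_i-1)t_i>\alpha$ whenever $n_i\ge1$.

Suppose that $\sum n_i\ge r+1$. Delete the zero entries, stop at the first partial sum that is at least $r+1$, and lower the last entry to make the sum equal to $r+1$. The result is a pattern. Indeed, each component contains at least one of the at most $2s$ given intervals, and an entry exceeding $1$ comes from a mixed component, which contains at least two. All $\omega_i$ of this pattern exceed $\alpha$, contrary to (12). Hence $\sum n_i\le r$.

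*Step 3: the bounds.* For $x\in J_i$ and $j>i$, the factor $1-x/\xi_j$ lies in $[0,3]$.

Suppose first that $n_i<n_i^*$. If $w=0$, then $p$ vanishes on $J_i$. If $w>0$, then $J_i$ is pure. Since $1-x/\xi_i\le0$ on $J_i$, the polynomial $p$ is zero or has the favourable sign at each point of $J_i$. In both cases, (A5) holds on $J_i$.

Suppose now that $n_i=n_i^*$. On $J_i$, we have $|1-x/\xi_i|\le2sw/|\xi_i|$, and $|1-x/\xi_j|\le3|\xi_i/\xi_j|$ for $j<i$. Using $|\xi_j|\ge R^{t_j}$, we obtain

$$|p(x)|\le C_0|\xi_i|^{d-n_i}\prod_{j<i}\Big|\frac{\xi_i}{\xi_j}\Big|^{n_j}\le C_0R^{\phi_i-n_it_i}\Big(\frac{|\xi_i|}{R^{t_i}}\Big)^{l}\le C_0R^\alpha\Big(1+\frac{|x|}R\Big)^l.\qquad\square$$

**Proof of Proposition 2.** By Lemma A2, $\alpha=0$. Let $y\in\mathbb R^l$ and $\theta,\theta'\in\Theta$. Let $\nu,\nu'\in\mathcal N_{s,w}$ be carried by $A_+$ and $A_-$, respectively. With $z:=y-\mu(\theta)-\nu f$ and $z':=y-\mu(\theta')-\nu'f$, we have

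$$\mu(\theta')-\mu(\theta)=\nu f-\nu'f+z-z'.$$

Apply Lemma A3 with $R$ so large that $A_\pm\subset[-R,R]$. This gives

$$\|\theta'-\theta\|/(2L)\le2^lC_0(\|\nu\|+\|\nu'\|)+2\|z\|+2\|z'\|.$$

Taking infima over $\nu$ and $\nu'$, we obtain a constant $C_1$ such that

$$\|\theta'-\theta\|\le C_1\big\{D(y-\mu(\theta))+D(y-\mu(\theta'))\big\}. \tag{A7}$$

Put $\Lambda_0:=2C_1$.

(a) By (7), $T_k^\circ(Q)\le\theta_k+\Lambda D(Qg(\theta))$. By (A7) with $y=Qf$, we also have $T_k^\circ(Q)\ge\theta_k-C_1D(Qg(\theta))$. Hence $\|T^\circ(Q)-\theta\|\le\Lambda D(Qg(\theta))$. For $Q=P_{\varepsilon,H}$, the choice $\nu=\varepsilon H$ in (6) gives

$$D(Qg(\theta))\le\varepsilon+\|(1-\varepsilon)Pg(\theta)-\varepsilon\mu(\theta)\|,$$

and (9) follows.

(b) Put $z:=g(x,\theta)$. By homogeneity of $D$,

$$\frac{T_k^\circ(P_{\varepsilon,\delta_x})-\theta_k}{\varepsilon}=\min_{u:\ \theta+\varepsilon u\in\Theta}\Big\{u_k+\Lambda D\Big(z-\frac{\mu(\theta+\varepsilon u)-\mu(\theta)}\varepsilon\Big)\Big\}.$$

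By (A7), the expression in braces is at least $\|u\|-2C_1D(z)$. At $u=0$, it equals $\Lambda D(z)$. The minimizers therefore stay in a fixed ball. On bounded sets, the expression converges uniformly to the one in (10), which inherits the same lower bound. The minima thus converge, proving (10). The bound on the influence function follows from (9). $\square$

**Proof of Proposition 3.** Apply (9) with $\theta=\theta_0$, $\varepsilon=n_o/n$ and $P$ the empirical measure of the i.i.d. observations. By Chebyshev's inequality, $\|Pg(\theta_0)\|=O_P(n^{-1/2})$. Since $\|\hat\theta_n-T^\circ(P_n)\|\le\eta_n$, this proves (b). In the setting of (a), it gives $\|\hat\theta_\varphi-T^\circ(P_n)\|=O_P(n^{-1/2})=o_P(\eta_n)$, which proves (a). $\square$

For the lower bounds, index vectors of $\mathbb R^{l+1}$ by $0,\dots,l$, and put $\bar f(x):=(1,x,\dots,x^l)^\top$.

**Lemma A4.** *Let $\alpha>0$. Let $\Gamma$ be a Lipschitz map from a neighbourhood of $0$ in $\mathbb R^{d+1}$ to $\mathbb R^r$, with $\Gamma(0)=0$, and let $\mathcal G\subset\mathbb R^{l+1}$ be its graph. There are constants $C,\eta_0>0$ and numbers $\zeta_R\to0$ such that, for all large $R$, there are points $0<x_0<\dots<x_r\le CR$ with the following properties.*

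*(i) The points with even index can be covered by $s$ intervals of length $w/2$, and so can those with odd index.*

*(ii) For each $\eta\in(0,\eta_0]$, there is $v=\sum_ih_i\bar f(x_i)\in\mathcal G$ with*
$$v_d=\eta,\qquad|v_0|\le\zeta_R\eta,\qquad0<(-1)^ih_i\le C\eta R^{-\alpha}.$$

*(iii) If $\Gamma$ is linear, then $v=0$ is the only vector of $\mathcal G$ in the span of the $\bar f(x_i)$ with $v_d=0$.*

**Proof.** *Step 1: the points.* Let $(\mathbf n,t)$ attain the maximum in (12). As in the proof of Lemma A2, $\min_it_i\ge\alpha/d$. Lower $t_i$ to $\alpha/d$ at every index with $n_i=1$. These indices then have $\omega_i=\alpha$, and the other $\omega_i$ do not decrease. Order the indices so that the entries $n_i=1$ come first and $t$ is nondecreasing.

The $i$-th group of points is

$$2^iR^{t_i}+\frac{jw}{2n_i},\qquad j=0,\dots,n_i-1.$$

List all $r+1$ points in increasing order as $x_0,\dots,x_r$. Suppose that there are $b$ single points and $a$ larger groups. The single points are consecutive, so each parity class is covered by $\lceil b/2\rceil+a$ intervals of length $w/2$. By (11), this number is at most $s$. This proves (i).

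Let $x$ belong to group $i$, and let $y\ne x$ belong to group $j$. For some $c>0$ and all large $R$,

$$|1-x/y|\ge cR^{(t_i-t_j)_+}\quad(j\ne i),\qquad|1-x/y|\ge cR^{-t_i}\quad(j=i).$$

Also, $x^d\ge R^{dt_i}$. The exponents of $R$ in these bounds add up to $\omega_i\ge\alpha$. Hence the polynomials $p_i(x):=x^d\prod_{j\ne i}(1-x/x_j)$, of degree $l$, satisfy

$$(-1)^ip_i(x_i)\ge c'R^\alpha,\qquad i=0,\dots,r, \tag{A8}$$

for some $c'>0$.

*Step 2: the weights.* Write $W(x):=\prod_{i=0}^r(1-x/x_i)=1+\sum_{k\ge1}W_kx^k$. Put

$$\zeta_R:=\max\{1,\mathrm{Lip}\,\Gamma\}\sum_{k\ge1}|W_k|.$$

This tends to zero because $x_0\to\infty$. Take $R$ so large that $\zeta_R\le1/2$.

The polynomials of degree at most $l$ that vanish at all $x_i$ are spanned by $x^jW$, $0\le j<d$. Thus $v$ lies in the span of the $\bar f(x_i)$ if and only if

$$v_j=-\sum_{k\ge1}W_kv_{j+k},\qquad j=0,\dots,d-1. \tag{A9}$$

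Choose $\eta_0$ so that $\Gamma$ is defined on $[-\eta_0,\eta_0]^{d+1}$. Substitute $v_d=\eta$ and $(v_{d+1},\dots,v_l)=\Gamma(v_0,\dots,v_d)$. The right-hand side of (A9) then maps $[-\eta,\eta]^d$ into $[-\zeta_R\eta,\zeta_R\eta]^d$, with Lipschitz constant at most $\zeta_R$. Its fixed point gives a vector $v=\sum h_i\bar f(x_i)\in\mathcal G$ with $v_d=\eta$ and $|v_0|\le\zeta_R\eta$.

The scalar product of $v$ with the coefficient vector of $p_i$ equals $h_ip_i(x_i)$. The coefficient of $x^d$ in $p_i$ is $1$, and the absolute values of the others sum to at most $\sum_{k\ge1}|W_k|$. Therefore $|h_ip_i(x_i)-\eta|\le\zeta_R\eta$. Together with (A8), this proves (ii).

If $\Gamma$ is linear and $v_d=0$, Equation (A9) gives $\max_{j<d}|v_j|\le\zeta_R\max_{j<d}|v_j|$. Hence $v=0$, proving (iii). $\square$

**Proof of Proposition 4.** By Lemma A2, $\alpha>0$. Fix $P$ as in Lemma A1, with $\theta=\theta(P)$ and $G=G(P)$. By Assumption 2(b), the first $d$ rows of $G$ form an invertible matrix. Therefore

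$$\mathcal G:=\{(\lambda,\ \lambda\mu(\theta)-Gu):\ \lambda\in\mathbb R,\ u\in\mathbb R^d\}$$

is the graph of a linear map $\Gamma$.

Apply Lemma A4 with $\eta=\eta_0$. The resulting vector is $v=(v_0,\ v_0\mu(\theta)-Gu)$ for some $u$, and $v_0=\sum h_i$. Hence

$$Gu+\sum_ih_i\,g(x_i,\theta)=0. \tag{A10}$$

Since $v_d=\eta$ and $|v_0|\le\zeta_R\eta$, we have $|(Gu)_d|\ge\eta/2$ for large $R$. Thus $\|u\|/\sum|h_i|\ge cR^\alpha$, with $c>0$ independent of $R$.

Every solution $(u,h)$ of (A10) gives a vector $\sum h_i\bar f(x_i)\in\mathcal G$. This vector determines $(u,h)$, since the $\bar f(x_i)$ are linearly independent and $G$ has rank $d$. By (iii), the solutions therefore form a line. There are $l+1$ unknowns, so the system (A10) has rank $l$.

Now replace each $\delta_{x_i}$ by a member of $(\kappa_j)$ supported sufficiently close to $x_i$. The rank is unchanged, and the perturbed system has a solution arbitrarily close to $(u,h)$. In particular, the signs of the $h_i$ are unchanged. By (i), the measures with positive weights form an admissible set, and so do those with negative weights. Lemma A1 gives $\gamma_{s,w}(T,P)\ge cR^\alpha/2$. Let $R\to\infty$. $\square$

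**Proof of Proposition 5.** *Upper bound.* Call $(\theta,P,\varepsilon,H)$ a *representation* of $Q$ if $\theta\in\Theta$, $P$ is a probability measure with $P|x|^q\le K$, $H\in\mathcal H_{s,w}$ and $Q=P_{\varepsilon,H}$. Define its *cost* as $\varepsilon^{1-\alpha/q}+\|Pg(\theta)\|$.

Given two representations of $Q$, put

$$\Delta:=(1-\varepsilon')P'-(1-\varepsilon)P=\varepsilon H-\varepsilon'H'.$$

The positive part of $\Delta$ is dominated by both $\varepsilon H$ and $P'$. Its negative part is dominated by both $\varepsilon'H'$ and $P$. Moreover,

$$\|\mu(\theta')-\mu(\theta)-\Delta f\|\le(\varepsilon+\varepsilon')\sup_\Theta\|\mu\|+\|Pg(\theta)\|+\|P'g(\theta')\|. \tag{A11}$$

Apply Lemma A3 with sets $A_+$ and $A_-$ carrying $H$ and $H'$. Since $q\ge l$,

$$c^\top\Delta f\le C_0R^\alpha\int(1+|x|/R)^q\,d|\Delta|\le2^qC_0R^\alpha(\varepsilon+\varepsilon'+2KR^{-q}).$$

If $\varepsilon+\varepsilon'=0$, then $\Delta=0$. Otherwise, take $R=4(\varepsilon+\varepsilon')^{-1/q}\ge2$. By (A4) and (A11), $\|\theta-\theta'\|$ is at most a constant $C_2$ times the sum of the two costs.

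Define $T_k(Q)$ as the infimum of $\theta_k+C_2\cdot\text{cost}$ over all representations of $Q$, and as zero if there is none. As in the proof of Proposition 2(a), every representation satisfies

$$\|T(Q)-\theta\|\le C_2\big(\varepsilon^{1-\alpha/q}+\|Pg(\theta)\|\big).$$

This proves the upper bound in (13).

*Lower bound.* The map $(\lambda,\theta)\mapsto\lambda(1,\mu_1(\theta),\dots,\mu_d(\theta))$ is a local $C^1$ diffeomorphism at $(1,\theta_*)$. Hence the vectors

$$\lambda(1,\mu(\theta))-(1,\mu(\theta_*)),\qquad(\lambda,\theta)\text{ near }(1,\theta_*),$$

form the graph of a Lipschitz map $\Gamma$ with $\Gamma(0)=0$. Let $b>0$ be a small constant. Apply Lemma A4 with

$$R:=(b/\varepsilon)^{1/q},\qquad\eta:=\frac{\varepsilon R^\alpha}{C(r+1)}.$$

This is permitted for small $\varepsilon$, because $R\to\infty$ and, as $\alpha\le d<q$, also $\eta\to0$.

Write $\nu:=\sum h_i\delta_{x_i}=\nu_+-\nu_-$. Then $\nu_\pm\in\mathcal N_{s,w}$, and

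$$\|\nu_+\|+\|\nu_-\|\le\varepsilon,\qquad(\nu_++\nu_-)(1+|x|^q)\le\varepsilon+C^qb. \tag{A12}$$

Furthermore, $\nu\bar f=\lambda(1,\mu(\theta'))-(1,\mu(\theta_*))$ for some $\theta'\in\Theta$, with $\lambda=1+v_0$.

Fix a compact interval $J$ whose interior contains at least $l+1$ support points of $P_*$. The matrix $\int_J\bar f\bar f^\top dP_*$ is invertible. So there is a polynomial $p$ of degree at most $l$ with $\int_Jp\,\bar f\,dP_*=\nu_-\bar f$. By (A12), $\sup_J|p|=O(\varepsilon+b)$. Put

$$P:=(1-p\mathbf 1_J)P_*+\nu_-,\qquad P':=\lambda^{-1}\big\{(1-p\mathbf 1_J)P_*+\nu_+\big\}.$$

For a sufficiently small fixed $b$ and all small $\varepsilon$, these are probability measures whose $q$-th absolute moments are at most $K$. They belong to $\mathcal M^1$, with $\theta(P)=\theta_*$ and $\theta(P')=\theta'$. The measure

$$\frac{P+\nu_+}{1+\|\nu_+\|}=\frac{\lambda P'+\nu_-}{1+\|\nu_+\|}$$

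is a contamination of each of them by a member of $\mathcal H_{s,w}$, at a level not exceeding $\varepsilon$. Every functional therefore errs by at least $\|\theta'-\theta_*\|/2$ in one of the two cases.

Finally, $\eta=\lambda\mu_d(\theta')-\mu_d(\theta_*)$ and $|\lambda-1|\le\zeta_R\eta$. For small $\varepsilon$, this gives $\|\theta'-\theta_*\|\ge\eta/(2L)$, which is a positive constant times $\varepsilon^{1-\alpha/q}$. $\square$
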